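# Exact Rates for Learning Kernels with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Duchi learn a kernel by reweighting random features inside a ball of the divergence $f(t)=t^k-1$. Their guarantees control estimation error, but do not say how much is gained over a well-chosen fixed kernel. We determine this gain for the task of competing with two-layer networks, uniformly over distributions and dimensions. Each analytic activation has an angle $\alpha\le\pi/2$ that locates its nearest complex singularity. Optimized over all feature maps, empirical risk minimization with a learned kernel has rate exponent $\min\{1/2,\ \alpha/(2\operatorname{arcsec}k)\}$, while the best fixed kernel has exponent $\alpha/\pi$. A $\chi^2$ ball therefore multiplies the exponent by exactly $3/2$, until it reaches $1/2$. We also find the exponent when the radius grows polynomially, and we bound it for every other divergence. The rates are attained in polynomial time by indicators of random polytopes. The matching lower bounds come from complex hypercontractivity.

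## 1 Introduction

A kernel method is only as good as its kernel, and random features [16] offer a cheap way to let the data choose one. Sinha and Duchi [19] draw a pool of features and reweight it, keeping the weights within a given divergence of uniform. They show that the best-aligned weights can be found quickly and that the resulting predictors generalize. Their experiments improve on the unweighted pool, especially when the base kernel is poor.

This leaves open the question that motivates kernel learning [5]. Does reweighting only repair a poor initial choice, or can it outperform every fixed kernel, and by how much? We answer this question for two-layer networks, whose hidden directions a fixed kernel cannot anticipate. The answer is a formula for the best rate of convergence in terms of the activation, the divergence and the radius. For example, with the activation $1/(1+3t^2)$, the best fixed kernel has rate exponent $1/3$, and a $\chi^2$ ball of any constant radius has exponent $1/2$. For every harder analytic activation, an accuracy that costs the best fixed kernel $n$ samples costs the $\chi^2$ ball about $n^{2/3}$. No choice of features does better, however many are drawn.

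### 1.1 Related work

We first fix the learning problem. Inputs lie in the unit ball $\mathcal X\subset\mathbb R^d$. We observe $n$ i.i.d. pairs $(x^i,y^i)$ with $\mathbb E|Y|<\infty$, and the risk is $R(h)=\mathbb E|h(X)-Y|$. Our upper bounds hold equally for any convex 1-Lipschitz loss. For a continuous activation $\sigma:[-1,1]\to\mathbb R$, the learner competes with

$$\mathcal N_\sigma:=\Big\{x\mapsto\sum_j c_j\,\sigma(u_j^Tx)\ :\ \sum_j|c_j|\le1,\ \|u_j\|_2\le1\Big\}.\tag{1}$$

For Lipschitz $\sigma$, minimizing empirical risk over $\mathcal N_\sigma$ has rate $n^{-1/2}$, but no efficient method for this is known [2].

Earlier work falls into three groups. The first bounds the estimation error of a given family of kernels [6, 12, 13, 19]. The second studies random-feature models with coefficients in $L^s$ for $1<s<2$, which is what a ball of constant radius produces. Celentano, Misiakiewicz and Montanari [3] and Chen, Long and Wu [4] show that these spaces can be learned efficiently. Both groups take the features as given.

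The third group asks how well fixed kernels can imitate neurons. Shalev-Shwartz, Shamir and Sridharan [18] obtain a rate exponent of order $1/\kappa$ for a logistic neuron of steepness $\kappa$, and [10, 23] extend their method. Lower bounds appear in [7, 9, 22]. From Daniely, Linial and Shalev-Shwartz [7] we take the idea of averaging a predictor around a hidden direction. We know of no earlier result that identifies the exponent, even for fixed kernels.

Our bounds optimize over the features and match each other. Schoenberg's theorem [17] ties fixed kernels to power series on the unit disc. We show that learning the kernel replaces the disc with a thinner lens, whose angle is $\operatorname{arcsec}k$.

## 2 Proposed approach

We keep the function class of [19], leave its features free, and ask for the best rate it can deliver. We then describe features that attain this rate.

Given features $\phi_1,\dots,\phi_N:\mathcal X\to[-1,1]$, an order $k>1$ and a radius $\rho>0$, define

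$$\mathcal P_N:=\Big\{q\in\Delta:\ \frac1N\sum_m(Nq_m)^k-1\le\rho\Big\},\qquad \mathcal F:=\Big\{\sum_m\theta_m\sqrt{q_m}\,\phi_m:\ q\in\mathcal P_N,\ \|\theta\|_2\le B\Big\},\tag{2}$$

where $\Delta$ is the probability simplex. We measure the radius by $\Lambda:=\log(1+\rho)/(k-1)$. For $k=\infty$ the constraint is $Nq_m\le e^\Lambda$, so a fixed kernel is the case $k=\infty$, $\Lambda=0$.

The radius may depend on $n$. We assume that $\Lambda/\log n\to\beta\in[0,\infty)$ and that, except in the fixed-kernel case, $\Lambda$ is bounded away from zero. A constant radius has $\beta=0$.

A *scheme* specifies, for each $n$ and $d$, the numbers $N$ and $B>0$ and a joint law for the features. The features are independent of the data and otherwise arbitrary, and $N$ is unrestricted. The scheme returns a measurable choice of

$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal F}\ \frac1n\sum_{i=1}^n|h(x^i)-y^i|.\tag{3}$$

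Its worst-case excess risk is

$$\varepsilon_n:=\sup_d\ \sup_{\text{law of }(X,Y)}\Big\{\mathbb E R(\widehat h)-\inf_{h\in\mathcal N_\sigma}R(h)\Big\}.\tag{4}$$

The *optimal exponent* $\gamma^*(\sigma,k,\beta)$ is the supremum of those $\gamma\ge0$ for which some scheme has $\varepsilon_n=O(n^{-\gamma})$.

Our features have two parameters, $\tau\in(0,1)$ and $Z>0$. Lift $x$ to the unit vector $\tilde x=(\tau x,\sqrt{1-\tau^2\|x\|_2^2},0)\in\mathbb R^{d+2}$. With probability $1/2$, the base distribution $P_0$ returns the constant feature $1$. Otherwise it draws $z\sim\mathsf{Uni}[-Z,Z]$, sets $J=\lfloor e^{z^2/2}\rfloor$, draws independent $v_1,\dots,v_J\sim\mathsf N(0,I_{d+2})$, and returns

$$\phi(x,w):=\mathbf 1\big\{\operatorname{sign}(z)\,v_j^T\tilde x\le|z|\ \text{ for all }j\le J\big\},\qquad w=(z,v_1,\dots,v_J).\tag{5}$$

This is the indicator of a random polytope of the kind used by Nazarov [14]. It is informative about a direction $u$ when one of its facet normals is unusually close to $u$. As in the near-neighbor filters of [1], we use different thresholds for $u$ and for $x$.

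### 2.1 Efficiently solving problem (3)

The class $\mathcal F$ is convex, and for any $b\in\mathbb R^n$,

$$\max_{h\in\mathcal F}\sum_ib_ih(x^i)=B\bigg(\max_{q\in\mathcal P_N}\sum_mq_m\Big(\sum_ib_i\phi_m(x^i)\Big)^2\bigg)^{1/2}.$$

The inner maximum is the alignment problem of [19], with $b$ in place of the labels. If we smooth the loss at scale $B/\sqrt n$, then $n$ Frank–Wolfe steps [11], each solving one alignment problem, solve (3) to accuracy $O(B/\sqrt n)$. This error does not affect our rates. Our scheme has $N=n^{O(1)}$ and $Z=O(\sqrt{\log n})$, so it runs in time $d\cdot n^{O(1)}$.

## 3 Achievable rates and matching lower bounds

The rates depend on the activation through one number. For $0<\vartheta\le\pi/2$, define the lens

$$\Omega_\vartheta:=\{\tanh s:\ s\in\mathbb C,\ |\operatorname{Im}s|<\vartheta/2\}.$$

Its boundary consists of two circular arcs that meet the real axis at $\pm1$ with angle $\vartheta$ and pass through $\pm i\tan(\vartheta/2)$. The lens $\Omega_{\pi/2}$ is the unit disc.

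The *angle* $\alpha(\sigma)$ is the supremum of those $\vartheta\le\pi/2$ for which $\sigma|_{(-1,1)}$ extends holomorphically to $\Omega_\vartheta$, and is zero if there are none. We call $\sigma$ *analytic* if it extends holomorphically to a neighborhood of $[-1,1]$. We write

$$\vartheta_k:=\operatorname{arcsec}k=\arccos(1/k),\qquad p:=\frac{2k}{k-1},\qquad p':=\frac{2k}{k+1},$$

with $p=p'=2$ when $k=\infty$. Constants $C$ never depend on $n$ or $d$. All proofs are in the supplement.

**Achievable rates** For a function $a$ on a probability space, let

$$\|a\|_\star:=\max\big\{\|a\|_1,\ e^{-\Lambda/p}\|a\|_{p'}\big\}.$$

Up to constants, this is the norm that the class (2) places on coefficients. Our first lemma represents networks with the features (5).

**Lemma 1** (Approximation). *Let $\sigma$ be analytic and $0<\alpha'<\alpha(\sigma)$. Set*

$$\xi_n:=\min_{0<\vartheta\le\vartheta_k}\frac{\log n+\Lambda(1-\cos\vartheta)}{\vartheta},\qquad\delta_n:=n^{-1/2}+e^{-\alpha'\xi_n/2}.$$

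*There are constants $\tau$ and $C_0$ such that, with $Z=C_0\sqrt{\log n}$, every $h\in\mathcal N_\sigma$ has a coefficient function $a$ satisfying*

$$\sup_{x\in\mathcal X}\big|h(x)-\mathbb E_{P_0}[a(w)\phi(x,w)]\big|\le C\delta_n,\qquad\|a\|_\star\le C\sqrt n\,\delta_n\log^2n.$$

The next lemma passes to finitely many features and examples.

**Lemma 2** (Sampling). *Suppose every $h\in\mathcal N_\sigma$ is uniformly within $\delta$ of some $\mathbb E_{P_0}[a\phi]$ with $\|a\|_\star\le b$. Draw $N=\lceil e^\Lambda n^{p/2}\rceil$ features independently from $P_0$, and take $B=Cb\log n$. Then $\varepsilon_n\le\delta+C(1+b)(\log n)^{3/2}/\sqrt n$.*

**Lower bounds** We now allow any features. Let $A(x):=\max_{h\in\mathcal F}|h(x)|$. A scheme with small risk cannot have a large envelope $A$.

**Lemma 3** (Overfitting). *For all $n$ larger than an absolute constant, every scheme satisfies $\mathbb EA(x)\le10\sqrt n\,\varepsilon_n$ for all $d$ and $x$.*

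A class with a small envelope can approximate neurons in all directions only if the activation is close to a function that is bounded on a lens.

**Lemma 4** (Analytic continuation). *Fix $n$ and $\delta>0$. Suppose that $\mathbb EA(x)\le\sqrt n\,\delta$ for all $d$ and $x$, and that some estimator with values in $\mathcal F$ has worst-case excess risk at most $\delta$. Then there is a function $F$, holomorphic on the unit disc, such that*

$$\int_{-1}^1|F(r)-\sigma(r)|\,dr\le5\delta,\qquad\sup_{\Omega_\vartheta}|F|\le C\sqrt n\,\delta\,e^{\Lambda(1-\cos\vartheta)/2}\quad\text{for all }0<\vartheta\le\vartheta_k.$$

Together, the four lemmas give our main result. Define

$$\Gamma(\alpha,k,\beta):=\frac12\min\bigg\{1,\ \ \alpha\cdot\min_{0<\vartheta\le\operatorname{arcsec}k}\frac{1+\beta(1-\cos\vartheta)}{\vartheta}\bigg\}.$$

**Theorem 1.** *For every analytic $\sigma\not\equiv0$, every $k\in(1,\infty]$ and every $\beta\ge0$,*

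$$\gamma^*(\sigma,k,\beta)=\Gamma(\alpha(\sigma),k,\beta).$$

*In particular, a ball of constant radius has exponent $\min\{1/2,\ \alpha(\sigma)/(2\operatorname{arcsec}k)\}$, and a fixed kernel has exponent $\alpha(\sigma)/\pi$. Every smaller exponent is attained in polynomial time. The inequality $\gamma^*\le\Gamma$ holds for every continuous $\sigma\not\equiv0$.*

The lower bound also limits every guarantee obtained by uniform convergence over $\mathcal F$, whatever the estimator. Indeed, the Rademacher complexity of $\mathcal F$ on $n$ copies of $x$ is at least $A(x)/\sqrt{2n}$, so a bound on that complexity can replace Lemma 3. This covers such guarantees for the two-phase procedure of [19].

**Other divergences** Sinha and Duchi ask about divergences other than $t^k-1$. Once the number of features is polynomial, one bound covers them all.

**Theorem 2.** *Let $\sigma\not\equiv0$ be continuous. Replace $\mathcal P_N$ by any nonempty closed permutation-invariant subset of $\Delta$, which may depend on $n$ and $d$. If $N=O(n^\nu)$ uniformly in $d$ and $\varepsilon_n=O(n^{-\gamma})$, then $\gamma\le\Gamma(\alpha(\sigma),\infty,\nu)$. Conversely, for analytic $\sigma$ and $\nu\ge1$, every $\gamma<\Gamma(\alpha(\sigma),\infty,\nu-1)$ is attained with $O(n^\nu)$ features.*

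The inner minimum in $\Gamma$ is asymptotic to $\sqrt{2\beta}$, so the ratio of these two bounds tends to one as $\nu$ grows, uniformly in $\alpha$.

Both lower bounds also hold for $N$ arbitrary base kernels, that is, when each $\phi_m$ takes values in the unit ball of a Hilbert space. In the proofs, read absolute values as Hilbert norms. A contraction of scalar $L^p$ remains a contraction of Hilbert-valued $L^p$, by the Marcinkiewicz–Zygmund theorem.

## 4 Examples

We now evaluate the formula on familiar activations.

### 4.1 Logistic networks

The activation $1/(1+e^{-\kappa t})$ has its nearest poles at $\pm i\pi/\kappa$, so $\alpha=2\arctan(\pi/\kappa)$ for $\kappa\ge\pi$. For the $\chi^2$ divergence and $\beta\le2$, the inner minimum in $\Gamma$ is attained at $\vartheta=\pi/3$. The exponent is then $\min\{1/2,\ 3(2+\beta)\alpha/(4\pi)\}$.

**Table 1:** Optimal exponents for logistic networks, computed from Theorem 1

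| Steepness $\kappa$ | Fixed kernel | $\chi^2$, constant $\rho$ | $\chi^2$, $\rho=n$ | $\chi^2$, $\rho=n^2$ |
|---|---|---|---|---|
| $\sqrt3\,\pi$ | 1/3 | 1/2 | 1/2 | 1/2 |
| 10 | 0.194 | 0.291 | 0.436 | 1/2 |
| 20 | 0.099 | 0.149 | 0.223 | 0.298 |

### 4.2 Dependence on the activation

At constant radius, and below the cap of $1/2$, kernel learning multiplies the exponent by $\pi/(2\operatorname{arcsec}k)$ for every analytic activation. This factor is about $1.28$ for $k=3$, exactly $3/2$ for $k=2$, and about $1.87$ for $k=3/2$. The exponent equals $1/2$ precisely when $k\le\sec\alpha(\sigma)$.

The ReLU has angle zero. No scheme with polynomial radius or polynomially many features therefore learns ReLU networks at a polynomial rate uniformly in the dimension.

## 5 Conclusion

We have found the exact rate exponent of kernel learning over power-divergence balls, measured against two-layer networks. Learning the kernel outperforms every fixed kernel whenever $0<\alpha<\pi/2$. At constant radius, the gain depends only on the divergence until the exponent reaches $1/2$.

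The lower bound on risk concerns data-independent features and a norm bound $B$ chosen in advance, and Lemma 3 uses labels as large as $B$. It does not address cross-validated norms or features built from the data. The upper bound uses repeated alignment steps, and its running time is a polynomial whose degree may be large. Whether one alignment step suffices remains open, as does the gap between $\nu-1$ and $\nu$ in Theorem 2.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[3] M. Celentano, T. Misiakiewicz, A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.

[4] H. Chen, J. Long, L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.

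[5] C. Cortes. Can learning kernels help performance? Invited talk, *ICML*, 2009.

[6] C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.

[7] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[8] J. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 1989.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[10] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

[11] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[12] M. Kloft, U. Brefeld, S. Sonnenburg, A. Zien. $\ell_p$-norm multiple kernel learning. *JMLR*, 2011.

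[13] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

[14] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[15] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[16] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. *NIPS*, 2008.

[17] I. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

[18] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[19] A. Sinha, J. Duchi. Learning kernels with random features. *NIPS*, 2016.

[20] N. Temme. Steepest descent paths for integrals defining the modified Bessel functions of imaginary order. *Methods Appl. Anal.*, 1994.

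[21] F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 1979.

[22] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

[23] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

---

# A Proofs of major results

We begin with three technical lemmas. Except in Section A.6, norms of vectors in $\mathbb R^N$ refer to the uniform probability measure, and $\langle a,b\rangle=\frac1N\sum_ma_mb_m$. The first lemma, proved in Section B.1, identifies the class (2).

**Lemma 5.** *Every $h\in\mathcal F$ equals $\langle a,\phi(\cdot)\rangle$ for some $a$ with $\|a\|_\star\le B$. Conversely, there is a constant $c_\star>0$ such that $\langle a,\phi(\cdot)\rangle\in\mathcal F$ whenever $\|a\|_\star\le c_\star B$.*

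The second, proved in Section B.2, bounds the Fourier transform of a bump from below. Let

$$I_\lambda(\xi):=\int_{\mathbb R}e^{-\lambda\sinh^2t+i\xi t}\,dt,\qquad E_\lambda(\xi):=\max_{0\le\vartheta\le\pi/2}\big\{|\xi|\vartheta-\lambda(1-\cos\vartheta)\big\}.$$

**Lemma 6.** *If $\lambda\ge1$ and $|\xi|<\lambda$, then $I_\lambda(\xi)\ge2e^{-2}\lambda^{-1/2}e^{-E_\lambda(\xi)/2}$.*

The third is a case of complex hypercontractivity. For $|\zeta|<1$, let $U_\zeta$ be the operator on Gaussian $L^2(\mathbb R^d)$ that multiplies the Hermite component of degree $j$ by $\zeta^j$. It is holomorphic in $\zeta$. For real $r$, we have $U_r\psi(G)=\mathbb E\,\psi(rG+\sqrt{1-r^2}\,G')$, where the expectation is over $G'\sim\mathsf N(0,I_d)$.

**Lemma 7** (Weissler [21], Epperson [8]). *Let $2\le\ell<\infty$. If $(\ell-2)|1-\zeta^2|\le\ell(1-|\zeta|^2)$, then $U_\zeta$ is a contraction on complex Gaussian $L^\ell(\mathbb R^d)$ for every $d$.*

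For $\zeta=\tanh s$, we have $(1-|\zeta|^2)/|1-\zeta^2|=|\cosh s|^2-|\sinh s|^2=\cos(2\operatorname{Im}s)$. Thus

$$\|U_\zeta\|_{L^\ell\to L^\ell}\le1\quad\text{for }\zeta\in\Omega_\vartheta,\quad\text{where }\frac1\ell=\frac{1-\cos\vartheta}2.\tag{6}$$

The angle $\vartheta_k$ corresponds to $\ell=p$.

## A.1 Proof of Lemma 1

By convexity it suffices to treat $h(x)=\sigma(u^Tx)$. The activation is holomorphic on the union of a lens wider than $\Omega_{\alpha'}$ and a convex neighborhood of $[-1,1]$. This union contains the compact closure of $\Omega_{\alpha'}$. We may therefore fix $\tau<1$ so that $\tilde\sigma(\zeta):=\sigma(\zeta/\tau)$ is holomorphic near that closure.

Put $\tilde u=(u,0,\sqrt{1-\|u\|_2^2})$. Then $h(x)=\tilde\sigma(r)$, where $r:=\tilde u^T\tilde x\in[-\tau,\tau]$. Write $r=\tanh s$.

**One polytope.** Fix $z\ne0$ and $\lambda\ge1$, and put $g=\sqrt{z^2+2\lambda}$. Let $\bar\Phi$ be the standard normal tail, so that $\bar\Phi(t)\le e^{-t^2/2}/2$ for $t\ge0$. Define

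$$M:=\#\{j\le J:v_j^T\tilde u>g\},\qquad\omega:=(1-\bar\Phi(|z|))^{J-1}\ge\tfrac12,\qquad a_{z,\lambda}:=-\operatorname{sign}(z)\frac{2\pi e^{g^2/2}}{J\omega}M.$$

The count $M$ is binomial with parameters $J$ and $\bar\Phi(g)$, and $J\ge e^{z^2/2}/2$. Taking expectations over the $v_j$ gives $\|a_{z,\lambda}\|_1\le2\pi$ and $\|a_{z,\lambda}\|_2^2\le16\pi^2(e^\lambda+1/4)$. By Hölder's inequality,

$$\|a_{z,\lambda}\|_1\le C,\qquad\|a_{z,\lambda}\|_{p'}\le Ce^{\lambda/p}.\tag{7}$$

Independence of the $v_j$ gives

$$\mathbb E[M\phi(x,w)]=J\omega\,\mathbb P\big(v_1^T\tilde u>g,\ \operatorname{sign}(z)v_1^T\tilde x\le|z|\big).$$

The two projections are standard normal with correlation $r$. Plackett's identity [15] says that the derivative in $r$ of $\mathbb P(v_1^T\tilde u>g,\ v_1^T\tilde x>z)$ is their joint density at $(g,z)$. Write $z=\sqrt{2\lambda}\sinh t$, so that $g=\sqrt{2\lambda}\cosh t$ and $dt=dz/g$. For either sign of $z$, we obtain

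$$\frac d{dr}\mathbb E[a_{z,\lambda}\phi]=\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{(z-rg)^2}{2(1-r^2)}\Big)=\cosh s\cdot e^{-\lambda\sinh^2(s-t)}.\tag{8}$$

Varying $z$ thus translates a fixed bump in the variable $s$, while the bounds (7) stay the same.

**One frequency.** For $|\xi|\le\xi_n$, put $\lambda_0=\max\{\Lambda,\ |\xi|/\sin\vartheta_k\}$ and $\lambda=\lambda_0+1=O(\log n)$. Define

$$\Psi(\xi):=\max_{0\le\vartheta\le\vartheta_k}\big\{|\xi|\vartheta-\Lambda(1-\cos\vartheta)\big\}.$$

We claim that

$$E_{\lambda_0}(\xi)+(1-1/k)(\lambda_0-\Lambda)=\Psi(\xi)\le\log n.\tag{9}$$

If $|\xi|\le\Lambda\sin\vartheta_k$, then $\lambda_0=\Lambda$ and the maximum defining $E_\Lambda$ is attained in $[0,\vartheta_k]$. Otherwise both maxima are attained at $\vartheta_k$, where $\cos\vartheta_k=1/k$. This proves the equality. The inequality follows from the definition of $\xi_n$.

Define a complex coefficient function by

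$$a^\xi(w):=\frac{4Z\,e^{i\xi t}}{g\,I_\lambda(\xi)}\,a_{z,\lambda}$$

on the polytope features, and by zero on the constant feature. Since $g\ge\sqrt{2\lambda}$, $E_\lambda\le E_{\lambda_0}$ and $2/p=1-1/k$, Lemma 6, (7) and (9) give

$$\|a^\xi\|_\star\le CZ\,e^{E_\lambda(\xi)/2+(\lambda-\Lambda)/p}\le CZ\,e^{\Psi(\xi)/2}.\tag{10}$$

Under $P_0$, the level $z$ has density $1/(4Z)$ on $[-Z,Z]$. By (8),

$$\frac d{dr}\mathbb E_{P_0}[a^\xi\phi]=\frac{\cosh s}{I_\lambda(\xi)}\int_{\{t:\,|z|\le Z\}}e^{i\xi t}e^{-\lambda\sinh^2(s-t)}\,dt.$$

The integral over all $t$ equals $e^{i\xi s}I_\lambda(\xi)$. If $C_0$ is large and $|z|>Z$, then

$$|z-rg|\ge(1-\tau)|z|-\sqrt{2\lambda}\ge(1-\tau)|z|/2.$$

The omitted part of the integral is therefore at most $\int_{|z|>Z}e^{-(1-\tau)^2z^2/8}dz$. Lemma 6 and (9) also give $1/I_\lambda(\xi)\le C\sqrt{n\log n}$. Enlarging $C_0$, we conclude that, uniformly in $|r|\le\tau$ and $|\xi|\le\xi_n$,

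$$\frac d{dr}\mathbb E_{P_0}[a^\xi\phi]=\cosh s\cdot e^{i\xi s}+O(1/n).\tag{11}$$

**All frequencies.** The function $S(s):=\tilde\sigma'(\tanh s)/\cosh s$ is holomorphic and $O(e^{-|\operatorname{Re}s|})$ on the strip $|\operatorname{Im}s|\le\alpha'/2$. Fourier inversion and a shift of contour give

$$S(s)=\int\widehat S(\xi)e^{i\xi s}\,d\xi,\qquad|\widehat S(\xi)|\le Ce^{-\alpha'|\xi|/2}.$$

Let $a:=\operatorname{Re}\int_{-\xi_n}^{\xi_n}\widehat S(\xi)a^\xi\,d\xi$ and $H(r):=\mathbb E_{P_0}[a\phi]$. By (11), $|H'(r)-\tilde\sigma'(r)|\le C\delta_n$ on $[-\tau,\tau]$.

The function $\Psi(\xi)-\alpha'\xi$ is convex on $[0,\xi_n]$, so it is at most $\max\{0,\ \log n-\alpha'\xi_n\}$ there. Hence (10) gives $\|a\|_\star\le CZ\xi_n\sqrt n\,\delta_n$, which is of the required order.

Finally, give the constant feature the coefficient $2(\tilde\sigma(0)-H(0))$. This adds at most $2|\sigma(0)|+2\|a\|_1$ to the norm and makes the approximation exact at $r=0$. Integrating the bound on the derivatives completes the proof. $\square$

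## A.2 Proof of Lemma 2

Fix a target and its coefficient function $a$. For the moment, rescale so that $b=1$. Since $p'/p=p'-1$, we have $\mathbb E|a|^{p'}\le e^{\Lambda(p'-1)}$.

Put $T=e^\Lambda n^{(p-1)/2}$ and $\bar a=a\mathbf 1\{|a|\le T\}$. Then $(e^\Lambda/T)^{p'-1}=n^{-1/2}$ and $T\sqrt n\le N$, so

$$\mathbb E|a-\bar a|\le n^{-1/2},\qquad\mathbb E\bar a^2\le Tn^{-1/2}\le N/n.$$

For each $x$, the average $\bar h(x)=\frac1N\sum_m\bar a(w^m)\phi(x,w^m)$ therefore has expected distance at most $2n^{-1/2}$ from $\mathbb E_{P_0}[a\phi]$.

Each of

$$\frac1N\sum_m|\bar a(w^m)|\qquad\text{and}\qquad\frac{e^{-\Lambda(p'-1)}}N\sum_m|\bar a(w^m)|^{p'}$$

is a sum of independent $[0,1]$-valued variables with total mean at most one. Its exponential has mean at most $e^{e-1}$, so it exceeds $2+\log n$ with probability at most $1/n$. Undoing the rescaling and applying Lemma 5, we get $\bar h\in\mathcal F$ with probability at least $1-2/n$ when $B=b(2+\log n)/c_\star$. On the remaining event, we compare with $0\in\mathcal F$. Thus

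$$\mathbb E\inf_{\mathcal F}R\le\inf_{\mathcal N_\sigma}R+\delta+\frac{2b}{\sqrt n}+\frac{2\|\sigma\|_\infty}n.$$

By Cauchy–Schwarz, $\mathcal F$ lies in $B$ times the convex hull of the functions $\pm\phi_m$. Its Rademacher complexity is therefore at most $B\sqrt{2\log(2N)/n}$. Symmetrization and contraction bound $\mathbb E[R(\widehat h)-\inf_{\mathcal F}R]$ by a constant times this quantity. Since $\log N=O(\log n)$, the result follows. $\square$

## A.3 Proof of Lemma 3

Let $X=x$ always. Let $Y=0$ with probability $n^{-1/2}$, and let $Y=\pm B$ with equal probabilities otherwise. The zero predictor is optimal and belongs to $\mathcal N_\sigma$. Every $h\in\mathcal F$ has $|h(x)|\le B$, so its excess risk is $|h(x)|/\sqrt n$.

If more than half of the training labels equal $B$, then the empirical risk is strictly decreasing in $h(x)\in[-B,B]$, and so $\widehat h(x)=A(x)$. This event is independent of the features. By the central limit theorem, its probability tends to $\bar\Phi(1)>1/10$. Hence $\varepsilon_n\ge\mathbb EA(x)/(10\sqrt n)$ for large $n$. $\square$

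## A.4 Proof of Lemma 4

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$, and set

$$u=\frac G{\|G\|_2},\qquad G_r=rG+\sqrt{1-r^2}\,G',\qquad x_r=\frac{G_r}{\|G_r\|_2}.$$

Given $G$, generate each example by drawing a fresh $G'$ and $r\sim\mathsf{Uni}[-1,1]$, and returning $(x_r,\sigma(u^Tx_r))$. The best network has zero risk, so the estimator has expected risk at most $\delta$.

By Lemma 5, we can write the estimator as $\widehat h=\langle a(G),\phi(\cdot)\rangle$ with $\|a(G)\|_\star\le B$. The vector $a(G)$ also depends on the features and on the training draws of $(r,G')$, all of which are independent of $G$.

For $v\in\mathbb R^d\setminus\{0\}$, define

$$\chi(v):=\mathbf 1\{A(v/\|v\|_2)\le2\sqrt n\,\delta\},\qquad\psi(v):=\chi(v)\,\phi(v/\|v\|_2)\in\mathbb R^N.$$

By Markov's inequality, $\eta:=\mathbb E\chi(G)\ge1/2$, where the expectation includes the features. Set

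$$F(\zeta):=\eta^{-1}\,\mathbb E\big\langle a(G),\,U_\zeta\psi(G)\big\rangle.\tag{12}$$

This function is holomorphic on the unit disc, because $a$ and $\psi$ are bounded.

**On the real line.** For real $r$, we have $F(r)=\eta^{-1}\mathbb E[\widehat h(x_r)\chi(G_r)]$, with $G'$ independent of the training data. The vector $G_r$ is standard Gaussian and independent of the features, so $\mathbb E\chi(G_r)=\eta$ for every $r$. Hence $|F(r)-\sigma(r)|\le2\,\mathbb E|\widehat h(x_r)-\sigma(r)|$, and

$$\int_{-1}^1|F-\sigma|\,dr\le4\delta+2\int_{-1}^1\mathbb E|\sigma(u^Tx_r)-\sigma(r)|\,dr.$$

As $d\to\infty$, $u^Tx_r\to r$ in probability. The last term does not involve the scheme, and we fix $d$ large enough that it is at most $\delta$.

**On the lens.** By Lemma 5, the dual norm of $\phi(x)$ with respect to $\|\cdot\|_\star$ is at most $A(x)/(c_\star B)$. The dual norm of $\psi(v)$ is therefore at most $T:=2\sqrt n\,\delta/(c_\star B)$. This dual norm equals

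$$\min\big\{\|b^1\|_\infty+e^{\Lambda/p}\|b^2\|_p:\ b^1+b^2=\psi(v)\big\}.$$

Let $\psi^1$ be $\psi$ clipped coordinatewise to $[-T,T]$, and let $\psi^2=\psi-\psi^1$. Then $|\psi^2(v)|\le|b^2|$ coordinatewise for the optimal split, so

$$\|\psi^1(v)\|_\infty\le T,\qquad\|\psi^2(v)\|_p\le Te^{-\Lambda/p}.$$

Fix $\vartheta\le\vartheta_k$ and $\zeta\in\Omega_\vartheta$. Let $\ell=2/(1-\cos\vartheta)\ge p$, with conjugate exponent $\ell'$. Interpolation between $L^1$ and $L^{p'}$ gives $\|a(G)\|_{\ell'}\le Be^{\Lambda/\ell}$.

Condition on the features and the training draws. Apply Hölder's inequality jointly in $G$ and the feature index, and then apply (6) to each coordinate. Use exponent $\ell$ for $\psi^1$. Use exponent $p$ for $\psi^2$, which is allowed because $\Omega_\vartheta\subset\Omega_{\vartheta_k}$. We obtain

$$|F(\zeta)|\le2\big(Be^{\Lambda/\ell}\cdot T+Be^{\Lambda/p}\cdot Te^{-\Lambda/p}\big)\le\frac8{c_\star}\sqrt n\,\delta\,e^{\Lambda(1-\cos\vartheta)/2}.\qquad\square$$

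## A.5 Proof of Theorem 1

Lemmas 1 and 2 give a scheme with $\varepsilon_n\le C\delta_n(\log n)^{7/2}$. Since $\Lambda/\log n\to\beta$, we have $\delta_n=n^{-\Gamma(\alpha',k,\beta)+o(1)}$. Letting $\alpha'$ increase to $\alpha(\sigma)$ proves $\gamma^*\ge\Gamma$. Section 2.1 gives the running time.

For the converse, suppose that $\varepsilon_n=O(n^{-\gamma})$ with $\gamma>0$. Lemmas 3 and 4 give holomorphic functions $F_n$ with

$$\int_{-1}^1|F_n-\sigma|\,dr\le Cn^{-\gamma},\qquad\sup_{\Omega_\vartheta}|F_n|\le Cn^{1/2-\gamma}e^{\Lambda(1-\cos\vartheta)/2}.\tag{13}$$

Letting $\vartheta\to0$ shows that $|F_n|\le Cn^{1/2-\gamma}$ on $(-1,1)$. Since $\sigma\not\equiv0$, this forces $\gamma\le1/2$.

We finish with Bernstein's telescoping argument. Fix $\vartheta\le\vartheta_k$, and put $D=1+\beta(1-\cos\vartheta)$. On the strip $|\operatorname{Im}s|<\vartheta/2$, define

$$f_n(s):=\frac{(F_{2n}-F_n)(\tanh s)}{\cosh^2s},\qquad m_n(y):=\int_{\mathbb R}|f_n(t+iy)|\,dt.$$

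In this strip, $|\cosh(t+iy)|^2\ge\sinh^2t+1/2$. Thus (13) gives $m_n(0)\le Cn^{-\gamma}$, and $m_n(y)\le n^{-\gamma+D/2+o(1)}$ uniformly in $y$. Apply the three-lines theorem to $s\mapsto\int f_n(t+s)b(t)\,dt$, and take the supremum over functions with $|b|\le1$. This yields

$$m_n(y)\le n^{-\gamma+D|y|/\vartheta+o(1)}.$$

It follows that $\sum_jf_{2^j}$, summed over large $j$, converges in $L^1$ on every closed substrip of $|\operatorname{Im}s|<\gamma\vartheta/D$. Its terms are holomorphic, so it converges locally uniformly there.

Hence $F_{2^j}$ converges to a holomorphic function on $\Omega_{2\gamma\vartheta/D}$. By (13), the limit equals $\sigma$ on $(-1,1)$. Therefore $2\gamma\vartheta/D\le\alpha(\sigma)$. This holds for every $\vartheta\le\vartheta_k$, so $\gamma\le\Gamma(\alpha(\sigma),k,\beta)$. $\square$

## A.6 Proof of Theorem 2

For attainability, apply Lemmas 1 and 2 with $k=\infty$ and $\Lambda=(\nu-1)\log n$. They use $N=\lceil n^\nu\rceil$ features.

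For the lower bound, Lemma 3 and the real-line part of Section A.4 apply without change. Only the bound on the lens needs a new proof. We now use counting measure on $\{1,\dots,N\}$.

Let $\mu(j)$ be the largest mass that an admissible $q$ places on $j$ coordinates. Then $\mu(j)$ is nondecreasing and $\mu(j)/j$ is nonincreasing. Write $\widehat h=\sum_mc_m\phi_m$, with $c_m=\theta_m\sqrt{q_m}$. By Cauchy–Schwarz, the $i$th largest $|c_m|$ is at most $B\sqrt{\mu(i)}/i$. By permutation invariance, the $j$th largest $|\phi_m(x)|$ is at most $A(x)/(B\sqrt{\mu(j)})$.

For $i$ and $j$ powers of two, let $c^i$ keep the entries of $c$ whose ranks in absolute value lie in $[i,2i)$. Define $\psi^j(v)$ from $\psi(v)$ in the same way. For every $\ell\ge2$,

$$\|c^i\|_{\ell'}\le B\sqrt{\mu(i)}\,i^{-1/\ell},\qquad\|\psi^j(v)\|_\ell\le\frac{2\sqrt n\,\delta\,j^{1/\ell}}{B\sqrt{\mu(j)}}.$$

The function (12) splits into at most $(1+\log_2N)^2$ terms. Wherever $U_\zeta$ is a contraction on $L^\ell$, the term indexed by $(i,j)$ is at most

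$$4\sqrt n\,\delta\,\sqrt{\mu(i)/\mu(j)}\,(j/i)^{1/\ell}$$

in absolute value.

Let $\zeta\in\Omega_\vartheta$ with $\vartheta\le\pi/2$. If $i\le j$, take $\ell=2/(1-\cos\vartheta)$, and the term is at most $4\sqrt n\,\delta N^{1/\ell}$. If $i>j$, take $\ell=2$, and the term is at most $4\sqrt n\,\delta$. Thus (13) holds for all $\vartheta\le\pi/2$ with $\Lambda=\nu\log n$, up to a factor $O(\log^2n)$. The argument of Section A.5 now gives $\gamma\le\Gamma(\alpha(\sigma),\infty,\nu)$. $\square$

# B Technical lemmas

## B.1 Proof of Lemma 5

Put $L=Nq$ and $a_m=N\theta_m\sqrt{q_m}$, and let $\mathbb E$ denote the average over $m$. With the convention $0/0=0$, the class $\mathcal F$ consists of the functions $\langle a,\phi\rangle$ for which some $L\ge0$ satisfies

$$\mathbb EL=1,\qquad\|L\|_k\le e^{2\Lambda/p},\qquad\mathbb E[a^2/L]\le B^2.$$

Hölder's inequality, applied to $a=(a/\sqrt L)\sqrt L$, gives $\|a\|_1\le B$ and $\|a\|_{p'}\le B\|L\|_k^{1/2}\le Be^{\Lambda/p}$. This proves the first claim.

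For a fixed kernel, $\|a\|_\star=\|a\|_2$, and the converse is immediate. Otherwise, suppose that $\|a\|_\star\le1$, so that $\mathbb E(|a|e^{-\Lambda})^{p'}\le e^{-\Lambda}$. Set

$$L_0:=\min\big\{|a|,\ e^\Lambda(|a|e^{-\Lambda})^{2/(k+1)}\big\},$$

which means $\min\{|a|,e^\Lambda\}$ when $k=\infty$. Then $\mathbb EL_0\le1$ and $\|L_0\|_k\le e^{2\Lambda/p}$. Moreover,

$$\mathbb E[a^2/L_0]\le\mathbb E|a|+e^\Lambda\,\mathbb E(|a|e^{-\Lambda})^{p'}\le2.$$

Let $c=1-e^{-2\Lambda/p}$, which is bounded away from zero, and let $L=cL_0+1-c\,\mathbb EL_0$. Then $\mathbb EL=1$, $\|L\|_k\le ce^{2\Lambda/p}+1=e^{2\Lambda/p}$, and $\mathbb E[a^2/L]\le2/c$. Rescaling $a$ proves the converse with $c_\star=\inf_n\sqrt{c/2}$. $\square$

## B.2 Proof of Lemma 6

By symmetry, we may assume that $\xi\ge0$. Substituting $v=2t$ gives

$$I_\lambda(\xi)=\frac12\int_{\mathbb R}\exp\Big(-\frac\lambda2(\cosh v-1)+\frac{i\xi v}2\Big)\,dv.$$

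We use the steepest-descent path for this Bessel integral [20]. It is $v=t+ib(t)$, where

$$\sin b(t)=\frac\xi\lambda\cdot\frac t{\sinh t},\qquad0\le b(t)\le\arcsin(\xi/\lambda)<\frac\pi2.$$

The integrand decays uniformly at both ends of the strip $0\le\operatorname{Im}v\le\arcsin(\xi/\lambda)$, so we may move the contour to this path. On the path, the exponent is real and equals

$$-\frac\lambda2(\cosh t-1)\cos b-\frac12\big(\xi b-\lambda(1-\cos b)\big)\ \ge\ -\frac\lambda2(\cosh t-1)-\frac12E_\lambda(\xi).$$

The exponent is even in $t$ and $b'$ is odd, so the imaginary part of $dv=(1+ib'(t))\,dt$ contributes nothing. Hence $I_\lambda(\xi)\ge e^{-E_\lambda(\xi)/2}I_\lambda(0)$.

Finally, $\sinh^2t\le2t^2$ for $|t|\le1$. Integrating over $|t|\le\lambda^{-1/2}$ gives $I_\lambda(0)\ge2e^{-2}\lambda^{-1/2}$. $\square$
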